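# Priced Learning for Classes of Price Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A priced learner pays for each change of its memory and must keep the total payment finite. Jain, Ma and Stephan determined when learnability under one price function implies learnability under another. We extend their characterisation to arbitrary classes of price functions, for three ways of choosing the learner. We also answer the questions which they left open. There is a class of languages which is not iteratively learnable, although a single learner learns it at finite cost under every finite-one price function. Such a learner has to be partial. Total learners suffice if they are given a bound on an index of the price function.

## 1 Introduction

In Gold's model [4], a learner reads a listing of an unknown r.e. language and has to settle on a grammar for it. An iterative learner [7, 9] retains nothing but its latest hypothesis. In effect, it may change its memory only finitely often. Kötzing and Seidel [6] study the equivalent model in which only finitely many memory states are visited.

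Jain, Ma and Stephan [5] replaced this restriction by a budget. A memory change on the datum $x$ costs $1/(f(x)+1)$, where $f$ is a recursive price function, and the costs must have a finite sum. Let $I_f$ be the ideal of all sets $S$ with $\sum_{x\in S}1/(f(x)+1)<\infty$. Their comparison theorem [5, Theorems 9 and 11] states that
$$\mathbf{Priced}_f\mathbf{Ex}\subseteq\mathbf{Priced}_g\mathbf{Ex}\iff I_f\subseteq I_g .$$

They also considered learning under all members of a class $\mathcal C$ of price functions, especially the finite-one functions $\mathbf{FF}$ and the monotone unbounded functions $\mathbf{MF}$. The learner may depend arbitrarily on the price function (**Priced**), be computed from an index for it (**EffPriced**), be computed from a bound on an index (**EffBPriced**), or be the same throughout (**UniPriced**). They proved $\mathbf{EffPriced_{FF}Ex}\not\subseteq\mathbf{ItEx}$. They asked whether the last two criteria also go beyond iterative learning, for $\mathbf{FF}$ or for $\mathbf{MF}$. We know of no later progress on these four questions.

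Theorem 9 extends the comparison theorem to every nonempty class $\mathcal C$, with no effectivity assumption on $\mathcal C$:
$$\begin{aligned}
\mathbf{EffPriced}_{\mathcal C}\mathbf{Ex}\subseteq\mathbf{Priced}_g\mathbf{Ex}&\iff I_f\subseteq I_g\text{ for some }f\in\mathcal C,\\
\mathbf{EffBPriced}_{\mathcal C}\mathbf{Ex}\subseteq\mathbf{Priced}_g\mathbf{Ex}&\iff\textstyle\bigcap_{f\in\mathcal C}I_f\subseteq I_g .
\end{aligned}$$
The first equivalence holds for $\mathbf{Priced}_{\mathcal C}\mathbf{Ex}$ as well. Theorem 12 shows that $\mathbf{UniPriced_{FF}Ex}\not\subseteq\mathbf{ItEx}$, which answers all four questions positively. Theorem 14 determines the classes $\mathcal C$ for which a single *total* learner can go beyond iterative learning. Neither $\mathbf{FF}$ nor $\mathbf{MF}$ is among them.

## 2 Notations and Preliminaries

We follow Rogers [8]. Let $\varphi$ be an acceptable programming system with step counting functions $\Phi_e$. Put $W_e=\mathrm{domain}(\varphi_e)$ and $W_{e,s}=\{x<s:\Phi_e(x)<s\}$. We fix a recursive pairing bijection $\langle\cdot,\cdot\rangle$ with first projection $\pi_1$, and identify finite objects with their codes.

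For sequences, $\Lambda$ is the empty sequence, $\diamond$ is concatenation, $\preceq$ is the initial segment relation and $Y[n]$ is the initial segment of $Y$ of length $n$. The set of numbers occurring in $Y$ is $\mathrm{content}(Y)$. A *text* for $L$ is an infinite sequence over $\mathbb N\cup\{\#\}$ with content $L$.

A *string* is a finite sequence of numbers. The *children* of a string $u$ are the strings $u\diamond m$, and distinct children of $u$ are *siblings*. We use Kleene's normal form [8, Chapter 16] as follows. For every arithmetical set $G$ of functions there is a recursive tree $U$ of strings with $G=\{\pi_1\circ Z: Z\text{ is an infinite path of }U\}$.

## 3 Models of Learning

**Definition 1 (Based on Gold [4], Wiehagen [9] and Jain, Ma and Stephan [5]).**

(a) A *learner* $M$ has an initial state and a partial recursive map taking a state and a datum to a state. A state consists of a memory and a hypothesis. We write $M(\sigma)$ for the state reached on $\sigma$. The learner is *total* if $M(\sigma)$ is always defined.

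(b) $M$ *skips* $x$ after $\sigma$ if $M(\sigma\diamond x)=M(\sigma)$. It *updates* on $x$ if these states differ.

(c) $M$ **Ex**-*learns* a class $\mathcal L$ if, on every text for every $L\in\mathcal L$, it is always defined and its hypotheses converge to an index for $L$.

(d) $M$ is *iterative* if its memory always equals its hypothesis. **ItEx** consists of the classes which are **Ex**-learnt by iterative learners.

The void hypothesis "?" may be read as an index for $\emptyset$. A class is in **ItEx** iff some learner **Ex**-learns it with finitely many updates on each text for a member of the class, since the state can be padded into the hypothesis (compare [6, Lemma 3.1]). Let $N_0,N_1,\ldots$ effectively list all learners.

**Lemma 2 (Blum and Blum [1]).** *If $N$ **Ex**-learns $L$, then there is a finite sequence $\alpha$ over $L\cup\{\#\}$ such that $N$ has the same hypothesis on all finite extensions of $\alpha$ over $L\cup\{\#\}$.*

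The following standard observation also underlies [5, Proposition 10].

**Lemma 3.** *Suppose that $\emptyset\ne P\subseteq\mathrm{content}(\sigma)$, that $N(\sigma)$ is defined and that $N$ skips all occurrences of members of $P$ in $\sigma$. Let $E=\mathrm{content}(\sigma)-P$ and let $Q$ be disjoint from $P$. Then $N$ does not **Ex**-learn both $E\cup Q$ and $E\cup P\cup Q$.*

**Proof.** Deleting the members of $P$ from $\sigma$ does not change the state reached. Continue both sequences with the same text for $Q$. □

**Definition 4 (Jain, Ma and Stephan [5]).** A *price function* is a total recursive function $f$. An update on $x$ has *$f$-cost* $1/(f(x)+1)$. A learner $\mathbf{Priced}_f\mathbf{Ex}$-*learns* $\mathcal L$ if it **Ex**-learns $\mathcal L$ and has finite total $f$-cost on every text for a member of $\mathcal L$. The collection of classes learnable in this way is $\mathbf{Priced}_f\mathbf{Ex}$.

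The positive amount charged for an update on $\#$ does not affect finiteness, so we take it to be $1$. For constant $f$ we have $\mathbf{Priced}_f\mathbf{Ex}=\mathbf{ItEx}$. Put
$$\mathit{price}_f(S)=\sum_{x\in S}\frac1{f(x)+1},\qquad I_f=\{S\subseteq\mathbb N:\mathit{price}_f(S)<\infty\},\qquad I_{\mathcal C}=\bigcap_{f\in\mathcal C}I_f .$$
By convention $I_\emptyset$ contains all subsets of $\mathbb N$.

**Definition 5 (Jain, Ma and Stephan [5]).** Let $\mathcal C$ be a class of price functions. A class $\mathcal L$ belongs to

(a) $\mathbf{Priced}_{\mathcal C}\mathbf{Ex}$ if $\mathcal L\in\mathbf{Priced}_f\mathbf{Ex}$ for all $f\in\mathcal C$;

(b) $\mathbf{EffPriced}_{\mathcal C}\mathbf{Ex}$ if there are learners $M_b$, computable from $b$, such that $M_b$ $\mathbf{Priced}_{\varphi_b}\mathbf{Ex}$-learns $\mathcal L$ whenever $\varphi_b\in\mathcal C$;

(c) $\mathbf{EffBPriced}_{\mathcal C}\mathbf{Ex}$ if there are learners $M_b$, computable from $b$, such that $M_b$ $\mathbf{Priced}_{\varphi_i}\mathbf{Ex}$-learns $\mathcal L$ whenever $i\le b$ and $\varphi_i\in\mathcal C$;

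(d) $\mathbf{UniPriced}_{\mathcal C}\mathbf{Ex}$ if one learner $\mathbf{Priced}_f\mathbf{Ex}$-learns $\mathcal L$ for all $f\in\mathcal C$.

The class $\mathbf{FF}$ consists of the price functions which take each value only finitely often, that is, which tend to infinity. Its nondecreasing members form $\mathbf{MF}$.

**Theorem 6 (Jain, Ma and Stephan [5, Theorems 9 and 11]).** *$\mathbf{Priced}_f\mathbf{Ex}\subseteq\mathbf{Priced}_g\mathbf{Ex}$ iff $I_f\subseteq I_g$.*

**Proposition 7 (Jain, Ma and Stephan [5, Proposition 10]).** *If $S$ is r.e. and $S\notin I_g$, then $\{S-\{x\}:x\in S,\ x>\min(S)\}\notin\mathbf{Priced}_g\mathbf{Ex}$.*

## 4 Arbitrary Classes of Price Functions

The separation in Theorem 6 uses one r.e. set in $I_f-I_g$. For a class $\mathcal C$ there may be no r.e. set in $I_{\mathcal C}-I_g$. The next theorem works with a sequence of sets instead, and this sequence need not be effective.

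**Theorem 8.** *Let $g$ be a price function and let $S_0,S_1,\ldots$ be any sequence of recursive sets outside $I_g$. Then there are a class $\mathcal L\notin\mathbf{Priced}_g\mathbf{Ex}$ and total learners $M_b$, computable from $b$, which **Ex**-learn $\mathcal L$. On every text for a member of $\mathcal L$, the learner $M_b$ updates never on $\#$, at most once on each number, and on only finitely many numbers outside $S_b$.*

**Proof.** We wait until the opponent $N_n$ skips a datum. Learners $M_b$ with large $b$ foresee this and store that datum. Only finitely many learners remain, and the language itself tells them what to store.

*Messages.* A *message* is a tuple $(1,n)$, $(2,t,e,i)$ or $(3,E,P)$, where $E,P$ are finite sets. Its first entry is its *type*. Code the messages bijectively by numbers. A *pair* is a set $\{2k,2k+1\}$, and it *carries* the message coded by $\pi_1(k)$. The use of such pairs as signals is taken from [5, Theorem 17].

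Since $\mathbb N\notin I_g$, we can let $A\notin I_g$ be the set of even numbers or the set of odd numbers. Let $Q_n$ be the least pair carrying $(1,n)$. Run $N_n$ on the text which lists $Q_n$ and then $A-Q_n$ in increasing order, and search for the first member $a_n$ of $A-Q_n$ which it skips.

If the search succeeds, let $\alpha_n$ be the part of the text before $a_n$. Let $t_n$ be the least number exceeding both the duration of the search and all numbers in $\alpha_n\diamond a_n$. If the search fails, put $t_n=\infty$. The relation $t_n\le z$ is decidable.

*Colours.* Given $t$ and $e$, put $c_0=t$ and
$$c_{j+1}=\max\{c_j+1,\ \varphi_e(c_j),\ \Phi_e(c_j)\}$$
as long as this is defined. The *colour* of $x\ge t$ is $j\bmod(t+1)$, where $j$ is greatest such that $c_j$ is defined and $c_j\le x$. Because of the term $\Phi_e(c_j)$, the colour can be computed from $t,e,x$ even if $\varphi_e$ is partial.

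*The learners.* The memory of $M_b$ is a finite set $D$ of stored numbers, initially empty. The learner skips $\#$ and the members of $D$. If $D$ contains no pair, it stores every new number and conjectures $\emptyset$. Otherwise let $Q$ be the least pair in $D$ among those with messages of the highest type present. The message of $Q$ selects one of the following rules.

1. For $(1,n)$: store $x$ iff $t_n\le\max\{b,x\}$. Conjecture $A\cup Q$.
2. For $(2,t,e,i)$: store $x$ iff $x<t$ or the colour of $x$ is $b$ or $t$. Conjecture $W_i\cup Q$.
3. For $(3,E,P)$: store every new number. Conjecture $E\cup P\cup Q$ if $D$ meets $P$, and $E\cup Q$ otherwise.

The index conjectured depends only on $D$. These learners are total and update at most once on each number.

*The class.* For each $n$ we put one or two languages into $\mathcal L$.

Suppose first that $t_n=\infty$, and add $A\cup Q_n$. On the text above, $N_n$ is undefined somewhere or updates on all of $A-Q_n$. So it fails. Each $M_b$ is correct and stops updating once it has stored $Q_n$.

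Now suppose that $t=t_n$ is finite. For $b<t$, the even part or the odd part of $S_b$ lies outside $I_g$. Hence there is a total $\varphi_e$ such that each open interval $(c,\varphi_e(c))$ contains

- for every $b<t$, a subset of $S_b$ with $g$-price at least $1$ whose members all have the same parity, and
- for every message with code at most $c$, a pair carrying it.

For each $j$ with $b=j\bmod(t+1)<t$, take the first such subset of $S_b$ in $(c_j,c_{j+1})$. Let $B$ be the union of these sets. It is recursive and contains no pair. For each $b<t$, its part of colour $b$ is a subset of $S_b$ of infinite $g$-price. Note also that every message is carried by a pair of colour $t$.

Let $W_i=\mathrm{content}(\alpha_n)\cup B$. Let $Q'$ be a pair of colour $t$ carrying $(2,t,e,i)$, and put $K=W_i\cup Q'$. The only pairs in $K\cup\{a_n\}$ are $Q_n$ and $Q'$.

*Case 1: $N_n$ does not $\mathbf{Priced}_g\mathbf{Ex}$-learn $K$.* Add $K$ to $\mathcal L$. Each $M_b$ stores the members of $Q'$ when they first appear, as they are at least $t$. Afterwards it is correct, and it stores only numbers below $t$ and members of $S_b$.

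*Case 2: $N_n$ does $\mathbf{Priced}_g\mathbf{Ex}$-learn $K$.* Present $\alpha_n$, then $Q'$, then $B$ in increasing order. The cost is finite, so for each $b<t$ the learner $N_n$ skips some $p_b\in B$ of colour $b$. Take an initial segment containing all $p_b$, and insert $a_n$ directly after $\alpha_n$. Call the result $\sigma$, and put
$$P=\{a_n,p_0,\ldots,p_{t-1}\},\qquad E=\mathrm{content}(\sigma)-P .$$
Let $Q''$ be a pair of colour $t$ carrying $(3,E,P)$. Add $E\cup Q''$ and $E\cup P\cup Q''$ to $\mathcal L$. By Lemma 3, $N_n$ fails on one of them.

Both languages are finite, and their only pairs are $Q_n,Q',Q''$. Whichever rule is in force, $M_b$ stores the members of $Q''$. Likewise, under every rule it stores $a_n$ if $b\ge t$, and $p_b$ if $b<t$. So its final memory meets $P$ exactly when the language contains $P$, and it learns both languages. □

**Theorem 9.** *Let $\mathcal C$ be a nonempty class of price functions and let $g$ be a price function.*

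(a) *The following are equivalent:*

- $\mathbf{Priced}_{\mathcal C}\mathbf{Ex}\subseteq\mathbf{Priced}_g\mathbf{Ex}$;
- $\mathbf{EffPriced}_{\mathcal C}\mathbf{Ex}\subseteq\mathbf{Priced}_g\mathbf{Ex}$;
- *$I_f\subseteq I_g$ for some $f\in\mathcal C$.*

(b) *The following are equivalent:*

- $\mathbf{EffBPriced}_{\mathcal C}\mathbf{Ex}\subseteq\mathbf{Priced}_g\mathbf{Ex}$;
- $I_{\mathcal C}\subseteq I_g$;
- *$I_{\mathcal F}\subseteq I_g$ for some finite nonempty $\mathcal F\subseteq\mathcal C$.*

*Whenever one of these inclusions between criteria fails, the failure is witnessed by total learners.*

**Proof.** We begin with the block argument of [5, Theorem 11]. Let $\mathcal F$ be finite and $S\in I_{\mathcal F}-I_g$. For every $j$, a sufficiently remote tail of $S$ contains a finite block with $g$-price at least $1$ and with $f$-price at most $2^{-j}$ for all $f\in\mathcal F$. Finite sets satisfying these inequalities can be found by search, each above the preceding one. Their union is a recursive set in $I_{\mathcal F}-I_g$.

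(a) The third condition implies the first by Theorem 6, and the first implies the second. Suppose that the third fails. Choose a recursive $S_b\in I_{\varphi_b}-I_g$ if $\varphi_b\in\mathcal C$, and put $S_b=\mathbb N$ otherwise. Theorem 8 then refutes the second condition.

(b) Suppose that the third condition holds for $\mathcal F$. The second follows at once. For the first, let $\mathcal L\in\mathbf{EffBPriced}_{\mathcal C}\mathbf{Ex}$. A sufficiently large index bound gives one learner $M$ which succeeds for all $f\in\mathcal F$.

As in [5, Theorem 9], simulate $M$, remember the numbers on which it has updated, and replace their later occurrences by $\#$. Then $M$ receives a text for the same language, and the simulator updates exactly when $M$ does. On this text $M$ updates finitely often on $\#$ and at most once on each number. The numbers on which it updates form a set in $I_{\mathcal F}\subseteq I_g$. Hence the simulator has finite $g$-cost.

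Now suppose that the third condition fails, and put $\mathcal F_b=\mathcal C\cap\{\varphi_0,\ldots,\varphi_b\}$. Choose recursive sets $S_b\in I_{\mathcal F_b}-I_g$. Theorem 8 refutes the first condition. Choosing the $j$-th block above with respect to $\mathcal F_j$ gives a set in $I_{\mathcal C}-I_g$, which refutes the second. □

For $\mathcal C=\{f\}$, both parts reduce to Theorem 6. Intersecting over $g$ gives comparisons between two classes. For example, for nonempty $\mathcal C$ and $\mathcal D$, we have $\mathbf{EffBPriced}_{\mathcal C}\mathbf{Ex}\subseteq\mathbf{Priced}_{\mathcal D}\mathbf{Ex}$ iff $I_{\mathcal C}\subseteq I_{\mathcal D}$.

**Corollary 10.** *$\mathbf{EffBPriced_{FF}Ex}\not\subseteq\mathbf{ItEx}$, and total learners witness this.*

**Proof.** For finite $\mathcal F\subseteq\mathbf{FF}$, a sufficiently sparse infinite set belongs to $I_{\mathcal F}$. Apply Theorem 9(b) with constant $g$. □

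## 5 One Learner for All Finite-One Price Functions

We now withhold all information about the price function. The learner will descend a tree whose nodes specify thinner and thinner sets of data on which it may update.

Call $\kappa(y)=4y$ a *key* and $\theta(y)=4y+1$ a *test*, and write $\widehat X=\kappa(X)\cup\theta(X)$. A *column* is a set $\{\langle c,k\rangle:k\in\mathbb N\}$. A set is *wide* if it has infinitely many members in every column.

**Lemma 11.** *There are a recursive tree $U$ with an infinite path and uniformly r.e. sets $X_u$, indexed by strings, such that:*

(a) *each $X_u$ is finite or wide, and $u\preceq v$ implies $X_v\subseteq X_u$;*

(b) *if $Z$ is an infinite path of $U$, then all $X_{Z[j]}$ are wide, and every $f\in\mathbf{FF}$ satisfies $\mathit{price}_f(\widehat X_{Z[j]})\le2^{-j}$ for almost all $j$.*

**Proof.** Given a sequence $e_0,e_1,\ldots$, put $Y_0=\mathbb N$ and $Y_{j+1}=Y_j\cap W_{e_j}$. Call the sequence *good* if every $Y_j$ is wide and $\mathit{price}_{\varphi_i}(\widehat Y_j)\le2^{-j}$ for all $i<j$ with $\varphi_i\in\mathbf{FF}$.

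Good sequences exist. To enumerate $W_{e_j}$, visit every column infinitely often. At visit $k$, choose a new $y\in Y_j$ in the current column such that $\{\kappa(y),\theta(y)\}$ has price at most $2^{-j-k-2}$ under each of the finitely many $\varphi_i\in\mathbf{FF}$ with $i\le j$.

Goodness is arithmetical. Let $U$ be a recursive tree whose infinite paths project onto the good sequences. Put $X_\Lambda=\mathbb N$. Given $X_u$ and $m$, let $Y=X_u\cap W_{\pi_1(m)}$. Let $X_{u\diamond m}$ consist of those $y\in Y$ for which $Y$ has at least $y$ members in each of the first $y$ columns. This set equals $Y$ if $Y$ is wide, and is finite otherwise. Thus (a) holds. Along an infinite path we have $X_{Z[j]}=Y_j$, which gives (b). □

**Theorem 12.** $\mathbf{UniPriced_{FF}Ex}\not\subseteq\mathbf{ItEx}$.

**Proof.** Let $J$ be the set of all keys. A *tag* is a number $4\langle n,\alpha\rangle+2$, where $\alpha$ is a finite sequence over $J\cup\{\#\}$. A *marker* is a number $\mu(E,P)=4\langle E,P\rangle+3$, where $E,P$ are finite sets.

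*The language of a tag.* Uniformly in a tag $z=4\langle n,\alpha\rangle+2$, we enumerate a language $L_z$. Match the columns recursively and bijectively with the nonempty strings. The *owner* of $y$, $\kappa(y)$ and $\theta(y)$ is the string matched with the column of $y$. As an exception, keys occurring in $\alpha$ have no owner.

Initially enumerate $\mathrm{content}(\alpha)\cup\{z\}$ into $L_z$, put $\rho_\Lambda=\alpha\diamond z$, and regard process $\Lambda$ as finished. There is a further process for each nonempty string, and all processes are dovetailed. Process $v=u\diamond m$ starts once process $u$ and all processes $u\diamond m'$ with $m'<m$ have finished, provided that $u\in U$. It sets its own variable $\rho$ to $\rho_u$ and repeats the following round.

1. Wait for a $y\in X_u$ with owner $v$, not used before, such that $\kappa(y)\notin\mathrm{content}(\alpha)$. Enumerate $\kappa(y)$ into $L_z$.
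2. Append to $\rho$ all numbers enumerated into $L_z$ so far, except the keys owned by siblings of $v$.
3. Compute $N_n(\rho)$ and $N_n(\rho\diamond\theta(y))$.
   - If they differ, *accept* $\theta(y)$. Enumerate it into $L_z$, append it to $\rho$ and begin another round.
   - If they agree, *reject* $\theta(y)$. Put $p_v=\theta(y)$ and $\rho_v=\rho$, and finish.

Rejected tests never enter $L_z$. Keys owned by children of $u$ enter $L_z$ only after process $u$ has finished. Consequently:

$(*)$ The sequence $\rho_u$ contains no key owned by a child of $u$. The sequence $\rho$ of process $v$ never contains a key owned by a sibling of $v$.

*The learner.* The memory of $M$ is a finite set $D$ of stored numbers and a string $w$. Initially these are $\emptyset$ and $\Lambda$. The learner skips $\#$ and the members of $D$, and stores all new tags and markers. Until it has a tag, it skips keys and stores tests. Afterwards it uses the construction for its least tag $z$ as follows.

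On a key owned by a child of $w$, it replaces $w$ by that child. It skips all other keys. On a new test with owner $v$:

(i) if $v$ properly extends $w$, it stores the test;

(ii) if $w$ equals or extends a sibling of $v$, it waits until the test is accepted or rejected, and stores it iff it is rejected;

(iii) otherwise it skips the test.

The wait in (ii) is the only possible source of divergence. Each number causes at most one update.

The hypothesis depends only on $D$. If $D$ contains a marker, let $\mu=\mu(E,P)$ be the least one. Then $M$ conjectures $E\cup P\cup\{\mu\}$ if $D$ meets $P$, and $E\cup\{\mu\}$ otherwise. Without a marker, it conjectures $L_z$ if it has a tag, and $J$ if not.

*The class.* Put $J$ into $\mathcal L$. The learner $M$ learns it without any update. Now consider each $n$ such that $N=N_n$ is iterative and learns $J$. Choose $\alpha$ by Lemma 2, so that $N$ skips every key after $\alpha$. Let $z=4\langle n,\alpha\rangle+2$.

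*Case 1: A computation in step 3 diverges.* Let this happen in process $v$, with values $\rho$ and $y$. Put $E=\mathrm{content}(\rho\diamond\theta(y))$ and add $E\cup\{\mu(E,\emptyset)\}$ to $\mathcal L$. Then $N$ is undefined on an initial segment of a text for this language.

All tests in $E$ other than $\theta(y)$ are accepted. By $(*)$, the string $w$ of $M$ never reaches a sibling of $v$, so rule (ii) is never applied to $\theta(y)$. Thus $M$ is defined on all texts for this finite language, and learns it with finitely many updates.

*Case 2: No computation in step 3 diverges, and $N$ does not learn $L_z$.* Add $L_z$ to $\mathcal L$. All its tests are accepted. So on any text for it, $M$ is always defined, and is correct once $z$ has appeared. It remains to bound the cost.

Suppose that $w$ has a final value and that $M$ updates infinitely often. Almost all these updates store tests under rule (i). By Lemma 11(a), $X_w$ is then infinite, and hence wide. Some process properly extending $w$ has started, so $w\in U$ and process $w$ has finished.

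No child of $w$ can therefore be blocked in step 1 or step 3. Together the children of $w$ perform infinitely many rounds, so they own infinitely many keys in $L_z$. One of these appears after $M$ has obtained $z$ and reached $w$. It changes $w$, a contradiction.

So either $M$ updates finitely often, or the values of $w$ are the initial segments of an infinite sequence $Z$. In the latter case each $Z[j]$ has a child whose process has started, so $Z$ is a path of $U$. For $j\ge1$, the updates made while $w=Z[j]$ are finite in number and occur on distinct members of $\widehat X_{Z[j]}$. By Lemma 11(b), the total $f$-cost is finite for every $f\in\mathbf{FF}$.

*Case 3: No computation in step 3 diverges, and $N$ learns $L_z$.* We first show that no process performs infinitely many rounds. If $v$ did, its earlier siblings would have finished and its later siblings would never start. Its sequence $\rho$ would thus list all of $L_z$ except finitely many keys. Insert these keys directly after $\alpha$, where $N$ skips them. This gives a text for $L_z$ on which $N$ changes its mind in every round of $v$, a contradiction.

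Fix an infinite path $Z$ of $U$. As all $X_{Z[j]}$ are wide, induction shows that all children of each $Z[j]$ start and finish. The sequences $\rho_{Z[j]}$ form an increasing chain. Their union is a text for $L_z$, since in step 2 a key is withheld only at the level of its owner.

Choose $j$ such that $N$ makes no update on this text after $\rho_{Z[j]}$. Put
$$E=\mathrm{content}(\rho_{Z[j]}),\qquad P=\{p_{Z[1]},\ldots,p_{Z[j+1]}\},\qquad \mu=\mu(E,P).$$
The sets $E$ and $P$ are disjoint. For $1\le i\le j$, the learner $N$ skips $p_{Z[i]}$ after $\rho_{Z[i]}$. It also skips $p_{Z[j+1]}$ after $\rho_{Z[j]}$, because $N(\rho_{Z[j]})=N(\rho_{Z[j+1]})$. Insert the members of $P$ into $\rho_{Z[j]}$ at these positions. By Lemma 3, $N$ fails on $E\cup\{\mu\}$ or on $E\cup P\cup\{\mu\}$. Add both languages to $\mathcal L$.

Every test in these finite languages is accepted or rejected. So $M$ is defined on their texts and updates finitely often. It clearly learns the first language.

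On a text for the second, let $w^*$ be the final value of $w$. By $(*)$, no key owned by $Z[j+1]$ appears. So the greatest $i$ with $Z[i]\preceq w^*$ is at most $j$. Throughout the run, either $w\preceq Z[i]$, or $w$ equals or extends a sibling of $Z[i+1]$. Therefore $M$ stores the rejected test $p_{Z[i+1]}$ when it first appears: either it has no tag yet, or rule (i) or (ii) applies. Hence $D$ meets $P$, and $M$ is correct.

Thus $M$ succeeds on $\mathcal L$ under every $f\in\mathbf{FF}$, while no iterative learner learns $\mathcal L$. □

**Corollary 13.** *For a price function $g$, we have $\mathbf{UniPriced_{FF}Ex}\subseteq\mathbf{Priced}_g\mathbf{Ex}$ iff $g\in\mathbf{FF}$.*

**Proof.** Sufficiency holds by definition. If $g\notin\mathbf{FF}$, there is a strictly increasing recursive $h$ such that $g\circ h$ is constant. Take $\mathcal L$ from Theorem 12 and consider $\{h(L):L\in\mathcal L\}$. Translating data and hypotheses along $h$ turns learners for either class into learners for the other, with $f$-cost corresponding to $(f\circ h)$-cost. Since $f\in\mathbf{FF}$ implies $f\circ h\in\mathbf{FF}$, the new class lies in $\mathbf{UniPriced_{FF}Ex}-\mathbf{Priced}_g\mathbf{Ex}$. □

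## 6 Total Learners

The learner in Theorem 12 waits for computations of its opponent. That divergence matters for memory-limited learners is known from the work of Case and Moelius [3]. We now show that it cannot be avoided here. The proof simulates a learner on a modified text, a general technique also used in [2, 6].

**Theorem 14.** *For a nonempty class $\mathcal C$ of price functions, the following are equivalent:*

- *every class for which a total learner witnesses membership in $\mathbf{UniPriced}_{\mathcal C}\mathbf{Ex}$ belongs to* **ItEx***;*
- *$I_{\mathcal C}$ contains no infinite recursive set.*

**Proof.** Let $S\in I_{\mathcal C}$ be infinite and recursive. A total learner can store every new number and conjecture $S-\{x\}$ for the least $x\in S$ not yet seen. It learns the class of Proposition 7 under every $f\in\mathcal C$, and that class is not in **ItEx**.

Conversely, suppose that $I_{\mathcal C}$ contains no infinite recursive set. Then it contains no infinite r.e. set either. Let the total learner $M$ succeed on $\mathcal L$ under all $f\in\mathcal C$. Write $\mathrm{hyp}(\sigma)$ for its hypothesis on $\sigma$, and say that $\sigma$ *skips* $x$ if $M$ skips $x$ after $\sigma$. We construct a learner $N$ for $\mathcal L$ which makes finitely many updates. For the verification, fix $L\in\mathcal L$.

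*Complete sequences.* Call a finite or infinite sequence $Y$ over $L\cup\{\#\}$ *complete* if each $x\in L-\mathrm{content}(Y)$ can be assigned to a finite initial segment of $Y$ which skips it, with only finitely many numbers assigned to each proper initial segment. If $Y$ is finite, we also require that it skips $\#$.

Inserting the assigned numbers, and final pauses if needed, gives a text for $L$ on which $M$ makes the same updates as on $Y$. So a complete $Y$ has two properties.

(C1) The hypotheses of $M$ along $Y$ settle on an index for $L$.

(C2) If $Y$ is recursive, then $M$ makes finitely many updates on $Y$.

For (C2), the numbers causing updates form an r.e. set in $I_{\mathcal C}$, which must be finite. As the cost is finite, each single datum, including $\#$, causes finitely many updates.

*Plans.* A *plan* $p$ consists of a finite sequence $\sigma$, its *base*, and a number $m$, its *threshold*. We define sequences $\sigma=p_0\preceq p_1\preceq\cdots$ as follows.

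Call $x$ *old* for $p$ if $x\le m$ and some initial segment of $\sigma$ skips $x$. Call $x$ *waived* if it is old or $p_x$ skips $x$. To obtain $p_{s+1}$, append to $p_s$, in increasing order, the members of $W_{\mathrm{hyp}(\sigma),s}$ which are neither waived nor already present. Then append one $\#$ if the resulting sequence does not skip $\#$. This is effective, since $M$ is total and only numbers below $s$ are examined.

The plan *passes* $x$ at time $t$ if $p_x\preceq p_t$ and $p_x$ skips $x$. It *covers* $x$ at time $t$ if it passes $x$ then, or $x$ is old, or $x$ occurs in $p_t$. Both relations are decidable and persist as $t$ grows.

**Claim 1.** *Suppose that $\mathrm{content}(\sigma)\subseteq L=W_{\mathrm{hyp}(\sigma)}$. Then $p_t$ is eventually constant. From then on, $p_t$ skips $\#$, and $p$ covers all of $L$ and passes all of $L$ outside a fixed finite set.*

Suppose that $Y=\bigcup_tp_t$ is infinite. Every member of $L$ occurs in $Y$ or is waived. Only finitely many numbers are old, and the length of $p_x$ tends to infinity. So $Y$ is complete, and it is recursive. By (C2), the state of $M$ on $Y$ is constant beyond some $p_s$.

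No $\#$ is appended afterwards, as it would cause an update. A number $x\ge s$ appended afterwards would be skipped in the final state, hence by $p_x$, and so would have been waived. Thus only finitely many further symbols are appended, a contradiction. The remaining assertions follow because nothing is appended to the limit. This proves the claim.

*The learner $N$.* Its memory consists of a sequence $\beta$ of stored data, a nonempty stack of plans, a sequence $r$, and a flag saying whether it *rests*. The *time* is $t=|\beta|$. Its hypothesis $e$ is that of $M$ on the base of the bottom plan. Initially $\beta=r=\Lambda$, the only plan is $(\Lambda,0)$, and $N$ does not rest.

A plan $p$ is *confirmed* if $\mathrm{content}(p_t)\subseteq\mathrm{content}(\beta)$. It is *ready* if, in addition, $p_t$ skips $\#$ and $p$ covers all of $\mathrm{content}(\beta)$ at time $t$.

While resting, $N$ skips $\#$ and the numbers in $\beta$. It also skips any other number which all plans on the stack pass at time $t$, and we call such a number *dropped*. In every other situation, $N$ appends the datum to $\beta$ and performs the following steps with the new value of $t$.

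1. If some plan is ready, *select* the lowest one, say $p$. Remove the plans above it and set $r=p_t$.
2. If $\mathrm{hyp}(r)\ne e$ or $\mathrm{hyp}(r\diamond\beta)\ne e$, then *restart*. Replace $r$ by $r\diamond\beta$, and then replace the stack by the single plan $(r,t)$.
3. If there was no restart and the top plan is not confirmed, replace $r$ by $r\diamond\beta$ and then push the plan $(r,t)$.

Afterwards $N$ rests iff a plan was selected and there was no restart.

Fix a text for $L$. The contents of $r$ and of all bases lie in $\mathrm{content}(\beta)\subseteq L$. The bases on the stack form a chain of initial segments of $r$, and all have hypothesis $e$.

**Claim 2.** *Suppose that $p$ is on top, either between updates or just after step 1, and that $x$ was dropped after the creation of $p$. Then $p_x$ skips $x$ and $p_0\preceq p_x\preceq r$. If $p$ is now unconfirmed, then $x<t$.*

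The plan $p$ passed $x$ when $x$ was dropped, say at time $t_0$. If $p$ was on top then, it had been selected at time $t_0$, since $N$ was resting. Otherwise it has since returned to the top by being selected. So $r=p_s$, where $s\ge t_0$ is the time of its latest selection, and $p_x\preceq p_s$. If $p$ is now unconfirmed, then $p_t$ properly extends $p_s$, and hence $x<t$. This proves the claim.

When a plan $q$ is created, call the plan $p$ which was on top immediately beforehand its *predecessor*. The base $q_0$ properly extends $p_0$ and contains all stored data. By Claim 2, each of the finitely many numbers dropped between the two creations is skipped by a sequence lying between $p_0$ and $q_0$. This yields (D1) and (D2) below, and the last part of Claim 2 yields (D3).

(D1) Every number dropped before the creation of $q$ is skipped by an initial segment of $q_0$.

(D2) In an infinite chain of plans, each the predecessor of the next, the union of the bases is complete.

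(D3) If $q$ is pushed onto $p$, its threshold exceeds all numbers dropped since the creation of $p$.

After a restart, all later plans descend from the new bottom plan. Infinitely many restarts would therefore give a chain as in (D2) along which $M$ changes its hypothesis infinitely often. This contradicts (C1). So the bottom plan and $e$ are eventually fixed, and we consider only the time after that.

**Claim 3.** *$N$ makes finitely many updates.*

Assume otherwise, so that $t$ tends to infinity.

*Case 1: The height of the stack tends to infinity.* The plans which are never removed form an infinite chain. By (D2) and (C1), $W_e=L$. Choose such a plan $q$ whose threshold exceeds all numbers dropped before the creation of the bottom plan.

By (D1) and (D3), every number dropped before the creation of $q$ is old for $q$. Every number dropped later is passed by $q$. So all dropped numbers are waived by $q$. The numbers which $q$ appends therefore lie in $L$ and are never dropped, so they are eventually stored. By Claim 1, $q$ is ready at all large times. This bounds the height, a contradiction.

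*Case 2: The height does not tend to infinity.* No update both removes a plan and pushes one. So some plan $p$ is never removed and is on top after infinitely many updates. We first show that $W_e=L$.

Suppose that $p$ is selected infinitely often. Then $Y=\bigcup_tp_t$ is a sequence over $L\cup\{\#\}$. The plan $p$ eventually covers every stored number and every number dropped after its creation. The finitely many numbers dropped earlier are handled by (D1). If $Y$ is finite, it skips $\#$ by construction. So $Y$ is complete. Since $\mathrm{hyp}(p_t)=e$ at each selection, (C1) gives $W_e=L$.

Suppose instead that $p$ is selected only finitely often. Then eventually $p$ stays on top, $r$ is constant and $N$ never rests. Only finitely many numbers are dropped. By (D1) and Claim 2, each is skipped by an initial segment of $r$. So the union of the growing sequences $r\diamond\beta$ is complete. Step 2 and (C1) again give $W_e=L$.

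Claim 1 now applies to $p$ and to all plans below it. By step 3, $p$ is confirmed infinitely often, so it is ready at all large times. From some time on, $N$ therefore rests and has a fixed stack, whose plans all pass every member of $L$ outside one finite set. Each further update stores a new member of this finite set. This contradiction proves the claim.

It remains to check the final hypothesis. In its final state $N$ rests. So its top plan $p$ is ready at the final time $t$, and $r=p_t$ has hypothesis $e$. Apart from the finitely many numbers handled by (D1), $p$ covers all of $L$ at time $t$. If it passes a number $x\ge t$, then $p_x=r$. Hence $r$ is complete, and $W_e=L$ by (C1). Thus $\mathcal L\in\mathbf{ItEx}$. □

**Corollary 15.** *If one total learner $\mathbf{Priced}_f\mathbf{Ex}$-learns $\mathcal L$ for all $f\in\mathbf{MF}$, then $\mathcal L\in\mathbf{ItEx}$. In particular, the same holds with $\mathbf{FF}$ in place of $\mathbf{MF}$.*

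**Proof.** For an infinite recursive set $S$, the function $f(x)=\mathrm{card}\{y\in S:y<x\}$ belongs to $\mathbf{MF}$, and $\mathit{price}_f(S)$ is the harmonic series. Apply Theorem 14. □

## 7 Conclusions

The comparison of price functions by their ideals extends to arbitrary classes. For learners which know the price function, inclusion in $\mathbf{Priced}_g\mathbf{Ex}$ is always due to one member of the class. For learners which know a bound on its index, it is always due to finitely many members.

All four questions of Jain, Ma and Stephan have positive answers in their model, which admits partial learners. For total learners, the two questions on index bounds still have positive answers, while the two on a single learner have negative answers. We have not determined when $\mathbf{UniPriced}_{\mathcal C}\mathbf{Ex}\subseteq\mathbf{Priced}_g\mathbf{Ex}$ holds for arbitrary $\mathcal C$ and $g$. Corollary 13 settles the case $\mathcal C=\mathbf{FF}$.
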